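# The exact cost of almost Fejér monotone acceleration for systems of monotone nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Standard hyperplane projection methods for monotone equations never move away from a solution, but they can be slow. Anchored methods attain the optimal rate, but they can move away from a solution they have nearly reached. We determine what it costs to have both speed and control of the distance. Let $F$ be monotone and $L$-Lipschitz with a zero within distance $R$ of the starting point, and put $K=LR/\varepsilon$. Consider deterministic methods whose distance to each solution never grows by more than a factor $1+\delta$, $0<\delta\le1$, between any two evaluation points. In the worst case over all dimensions, the optimal number of evaluations needed to reach $\|F(x)\|\le\varepsilon$ is $\Theta(K/\delta)$, provided $K\ge\delta^{-1/2}$. If trial points within $\|F(x_k)\|/L$ of the current iterate are exempt from the requirement, it is $\Theta(K/\sqrt\delta)$, provided $K\ge2/\delta$. For $1/L$-cocoercive maps it is $\Theta(K/\sqrt\delta)$ with or without this exemption, provided $K\ge\delta^{-3/2}$. The upper bounds come from two derivative-free methods with a two-term sufficient descent direction. The lower bounds allow unlimited memory.

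**Keywords** Nonlinear equations · Monotone operators · Hyperplane projection · Fejér monotonicity · Oracle complexity

**Mathematics Subject Classification** 90C30 · 65K05 · 90C60 · 47H05

## 1 Introduction

Saddle-point problems, proximal subproblems and many fixed-point problems lead to a system

$$F(x)=0,\qquad x\in\mathbf R^n, \tag{1.1}$$

in which $F$ is monotone:

$$(F(x)-F(y))^T(x-y)\ge0\qquad\text{for all }x,y. \tag{1.2}$$

For large $n$, a common approach combines a conjugate gradient (CG) direction with the hyperplane projection of Solodov and Svaiter [18]. Cheng [3] used a Polak–Ribière–Polyak direction. Waziri et al. [20] used two Dai–Liao directions built from modified secant equations, and new directions continue to appear [9]. The attraction of these methods is that they store a few vectors, use only values of $F$, and are *Fejér monotone*: the distance from the iterate to each solution never increases. The same property underlies most operator splitting methods [4].

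The CG direction is meant to add speed. However, within the framework of [20], no direction avoids a worst case of order $\varepsilon^{-2}$ iterations for a residual $\varepsilon$ (Remark 2.1). The extragradient method has this order as well [7,8].

The optimal order is $\varepsilon^{-1}$ [17,21]. It is attained by methods that pull the iterate towards an anchor. These include Halpern's iteration [5,14] and the anchored extragradient methods of Yoon and Ryu [21], Lee and Kim [13], and Boţ and Chenchene [2]. Jang and Ryu [12] showed that higher derivatives do not accelerate the computation of fixed points.

Anchoring can destroy Fejér monotonicity completely. For $T=-I$, the iteration $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}Tx_k$ reaches the solution $x_1=0$ and then moves to $x_2=x_0/3$. Transient growth has been quantified for momentum methods in minimization [16], but we know of no oracle complexity bound for (1.1) in terms of the growth allowed.

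Motivated by [20], we ask how fast a derivative-free method can be if, for a given $\delta\in(0,1]$,

$$\|x_l-x^*\|\le(1+\delta)\|x_k-x^*\|\quad\text{for all }k\le l\text{ and all solutions }x^*. \tag{1.3}$$

The factor $1+\delta$ covers the whole run and does not compound. We show that the optimal order $\varepsilon^{-1}$ survives for every $\delta>0$, and we find the dependence on $\delta$ up to absolute constants. With $K=LR/\varepsilon$, the optimal number of evaluations for deterministic methods, in the worst case over all dimensions, is as follows.

| Maps | Points subject to (1.3) | Evaluations | Range |
|---|---|---|---|
| monotone, $L$-Lipschitz | all evaluation points | $\Theta(K/\delta)$ | $K\ge\delta^{-1/2}$ |
| monotone, $L$-Lipschitz | all except nearby trial points | $\Theta(K/\sqrt\delta)$ | $K\ge2/\delta$ |
| $1/L$-cocoercive | either convention | $\Theta(K/\sqrt\delta)$ | $K\ge\delta^{-3/2}$ |

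Theorem 4.1 also interpolates between the first two rows. The first and third rows separate two classes whose unrestricted complexities are both $\Theta(K)$.

Our algorithms use known ingredients. The adaptive anchoring coefficient is that of Suh et al. [19, Sect. 7], and a related one is due to He et al. [10]. The extragradient correction follows [13,21]. Restarted Halpern iterations appear in [5,15]. The new observation is that, until the squared residual has fallen by a fraction $\tau^2$, the trajectory stays within an angle $O(\tau)$ of the negative residual. The lower bound uses indistinguishable instances, as is classical [11], but the instances and their analysis are new.

Section 2 defines the class of methods and presents the two algorithms. Section 3 analyses them. Section 4 proves that they are optimal, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $F_k=F(x_k)$. Let $\mathcal M$ be the class of monotone $L$-Lipschitz maps having a zero within distance $R$ of $x_0$. Let $\mathcal C\subset\mathcal M$ consist of those that are $1/L$-cocoercive:

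$$(F(x)-F(y))^T(x-y)\ge\|F(x)-F(y)\|^2/L .$$

This condition says that $I-2F/L$ is nonexpansive.

By (1.2), every solution satisfies $F(z)^T(z-x^*)\ge0$ for every $z$. The method of [18] chooses a trial point $z_k=x_k+\alpha_kd_k$ and projects $x_k$ onto the boundary of this half-space. More generally, if $x^+=\bar x-\lambda F(z)$ with $\lambda\ge0$, expanding the squares gives

$$\|x^+-x^*\|^2\le\|\bar x-x^*\|^2-\|\bar x-z\|^2+\|x^+-z\|^2. \tag{2.1}$$

**Remark 2.1** The line search in [20] enforces $F(z_k)^T(x_k-z_k)\ge\sigma\|x_k-z_k\|^2$ for a fixed $\sigma>0$. Take $F(x)=\omega Jx$ in $\mathbf R^2$, where $J$ is a quarter turn, $\|x_0\|=R$ and $\omega=2\varepsilon/R$. Then $\|x_{k+1}-x_k\|\le\|x_k-z_k\|\le\omega\|x_k\|/\sigma$. The hyperplane contains the origin, so $\|x_{k+1}\|^2\ge(1-\omega^2/\sigma^2)\|x_k\|^2$. Thus $\Omega(\sigma^2R^2/\varepsilon^2)$ iterations are needed, whatever the directions are.

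**Definition 2.1** Let $0<\delta\le1$ and $0\le\rho\le1$. A *$(\delta,\rho)$-method* for $\mathcal M$ (or $\mathcal C$) is a deterministic procedure that accesses $F$ only through its values. Iteration $k$ evaluates $F$ at $x_k$, then at finitely many adaptively chosen trial points $z$ with

$$\|z-x_k\|\le\rho\|F_k\|/L, \tag{2.2}$$

and then chooses $x_{k+1}$. The iterates must satisfy (1.3) for every map in the class. The method may know $n,L,R,\varepsilon$, and its memory and arithmetic are unrestricted.

For $\rho=0$, this simply means any deterministic method whose evaluation points satisfy (1.3).

Let $N_{\mathcal M}(\delta,\rho)$ be the least $N$ with the following property: in every dimension, some $(\delta,\rho)$-method finds a point with $\|F\|\le\varepsilon$ among its first $N$ evaluation points, for every $F\in\mathcal M$. Define $N_{\mathcal C}(\delta,\rho)$ likewise. By scaling, both depend on $L,R,\varepsilon$ only through $K=LR/\varepsilon$.

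### 2.1 The first method

The method runs in cycles. In a cycle that starts at index $k_0$, put

$$a=x_{k_0},\qquad G=\|F(a)\|,\qquad v_k=a-x_k,$$

and define

$$d_k=-2F_k+Y_k,\qquad Y_{k_0}=0,\qquad Y_k=\frac{\|F_k\|^2}{F_k^Tv_k}\,v_k\quad(k>k_0). \tag{2.3}$$

Lemma 3.1 shows that the denominator is positive. Since $F_k^TY_k=\|F_k\|^2$ for $k>k_0$, the sufficient descent condition $F_k^Td_k\le-\|F_k\|^2$ holds at every step.

**Algorithm 2.1** (Lipschitz maps)

**Step 0:** Choose $x_0$, $\delta\in(0,1]$ and $0<\alpha\le1/(4L)$. Set $\tau=\sqrt\delta/20$ and $k=k_0=0$.

**Step 1:** If $F_k=0$, stop. Otherwise compute $d_k$ by (2.3), and set $z_k=x_k+\alpha d_k$ and $g_k=F(z_k)$.

**Step 2:** If $k>k_0$ and $\|g_k-F_k\|>2\tau G$, take the *safeguard step* $x_{k+1}=x_k-\alpha g_k$. Otherwise take the *regular step*

$$x_{k+1}=x_k+\alpha(Y_k-2g_k). \tag{2.4}$$

**Step 3:** If $\|F_{k+1}\|^2\le(1-\tau^2)G^2$, start a new cycle with $k_0=k+1$.

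**Step 4:** Increase $k$ by one and return to Step 1.

### 2.2 The second method

For cocoercive maps no trial point is needed.

**Algorithm 2.2** (Cocoercive maps) Run Algorithm 2.1 with $\alpha=1/(4L)$ and with $g_k=F_k$ in Step 1. Every step is then regular, and $x_{k+1}=x_k+\alpha d_k$.

The two algorithms use two evaluations and one evaluation per iteration, respectively. Each stores a fixed number of vectors.

## 3 Convergence result

**Assumption 3.1** The map $F$ is monotone and $L$-Lipschitz, and it has a zero within distance $R$ of $x_0$. For Algorithm 2.2 it is also $1/L$-cocoercive.

This assumption holds throughout the section. We call an index *inner* if no cycle starts at it, and we write $e_k=\|g_k-F_k\|$.

**Lemma 3.1** *For both algorithms, every inner index satisfies*

$$F_k^Tv_k>0,\qquad\|Y_k\|\le G,\qquad\|v_k\|\ge\alpha G. \tag{3.1}$$

*A safeguard step ends its cycle. Every regular step satisfies*

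$$3\|F_{k+1}-g_k\|^2\le G^2-\|F_{k+1}\|^2. \tag{3.2}$$

**Proof** We argue by induction within a cycle. At an inner index satisfying (3.1), the vector $Y_k-F_k$ is orthogonal to $F_k$, and $\|F_k\|^2>(1-\tau^2)G^2$. Since $\tau\le1/20$,

$$0.998\,G\le\|F_k\|\le\|Y_k\|=\|d_k\|\le G,\qquad\|Y_k-F_k\|\le\tau G. \tag{3.3}$$

In Algorithm 2.1 we therefore have, at such an index and also at $k_0$,

$$\|z_k-x_k\|\le2\alpha\|F_k\|,\qquad e_k\le2\alpha L\|F_k\|\le\tfrac12\|F_k\|. \tag{3.4}$$

*Safeguard step.* Here $x_{k+1}-z_k=-\alpha(g_k-F_k)-\alpha(Y_k-F_k)$ has norm at most $\frac32\alpha e_k$. Hence $\|F_{k+1}-g_k\|\le\frac38e_k$. Monotonicity gives $(F_{k+1}-F_k)^Tg_k\le0$, that is,

$$\|F_{k+1}\|^2\le\|F_k\|^2-e_k^2+\|F_{k+1}-g_k\|^2 .$$

Since $e_k>2\tau G$, the cycle ends.

*Regular step.* We claim that

$$F_{k+1}^T(Y_k-F_{k+1})\ge F_k^T(Y_k-F_k)+3\|F_{k+1}-g_k\|^2. \tag{3.5}$$

We use the identity

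$$F_{k+1}^T(Y_k-F_{k+1})-F_k^T(Y_k-F_k)=(F_{k+1}-F_k)^T(Y_k-2g_k)+e_k^2-\|F_{k+1}-g_k\|^2 .$$

In Algorithm 2.1, the first term on the right is nonnegative by monotonicity. Also $\|x_{k+1}-z_k\|=2\alpha e_k$, so $\|F_{k+1}-g_k\|\le e_k/2$. In Algorithm 2.2, that term is at least $4\|F_{k+1}-g_k\|^2$ by cocoercivity. This proves (3.5) in both cases.

For $k=k_0$, (3.5) is (3.2). For inner $k$ we have $F_k^T(Y_k-F_k)=0$, and (3.2) follows from

$$G^2-\|F_{k+1}\|^2\ge\|Y_k\|^2-\|F_{k+1}\|^2\ge2F_{k+1}^T(Y_k-F_{k+1}).$$

Next we follow $v_k$. The first step gives $v_{k_0+1}=2\alpha g_{k_0}$, whose norm lies in $[\alpha G,3\alpha G]$. At an inner index put $\beta_k=\alpha\|Y_k\|/\|v_k\|\in(0,1]$, so that $\alpha Y_k=\beta_kv_k$. A regular step there has $\|g_k-Y_k\|\le3\tau G$, and so

$$v_{k+1}=(1-\beta_k)v_k+2\alpha g_k,\qquad\|v_{k+1}-v_k-\alpha Y_k\|\le6\alpha\tau G. \tag{3.6}$$

By (3.3), this implies

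$$\|v_k\|+\tfrac12\alpha G\le\|v_{k+1}\|\le(1+2\beta_k)\|v_k\|. \tag{3.7}$$

Finally suppose that $k+1$ is inner. Consider the convex cone

$$\mathcal K=\{w:\ G\,F_{k+1}^Tw\ge\|F_{k+1}\|^2\|w\|\}.$$

Its axis is $F_{k+1}$. The squared sine of its half-angle is $1-\|F_{k+1}\|^2/G^2$, which by (3.2) is at least $\|F_{k+1}-g_k\|^2/\|F_{k+1}\|^2$. Thus $g_k\in\mathcal K$. If $k$ is inner, (3.5) and $\|Y_k\|\le G$ give $Y_k\in\mathcal K$, and hence $v_k\in\mathcal K$. It follows that $0\ne v_{k+1}\in\mathcal K$. This gives the first two assertions of (3.1) at $k+1$, and the third was shown above. ∎

**Lemma 3.2** *If $x_k$ is reached after $m$ steps of a cycle, possibly as its end point, then every solution $x^*$ satisfies*

$$\|x_k-x^*\|^2\le\|a-x^*\|^2-\tfrac1{144}m^2\alpha^2G^2. \tag{3.8}$$

*A safeguard step does not increase the distance to $x^*$.*

**Proof** In a safeguard step, $\|x_{k+1}-z_k\|\le\frac34\alpha\|F_k\|\le\|x_k-z_k\|$. The last assertion therefore follows from (2.1).

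For a regular step put $\bar x=x_k+\alpha Y_k$. Then

$$\|x_{k+1}-x^*\|^2\le\|\bar x-x^*\|^2-3\alpha^2\|F_k\|^2. \tag{3.9}$$

For Algorithm 2.1 this follows from (2.1) and (3.4), because $\bar x-z_k=2\alpha F_k$. For Algorithm 2.2, expand $\|\bar x-2\alpha F_k-x^*\|^2$ and use $F_k^TY_k\ge0$ and $F_k^T(x_k-x^*)\ge4\alpha\|F_k\|^2$.

Let $\Delta_k=\|a-x^*\|^2-\|x_k-x^*\|^2$. We show that $\Delta_k\ge\|v_k\|^2/9$ after each regular step. After the first step, $\Delta_{k_0+1}\ge3\alpha^2G^2$, which suffices. At an inner index we have $\bar x=(1-\beta_k)x_k+\beta_ka$ and $3\alpha^2\|F_k\|^2\ge\beta_k^2\|v_k\|^2$. So (3.9) and (3.7) give

$$\Delta_{k+1}\ge(1-\beta_k)\Delta_k+\beta_k\|v_k\|^2\ge\frac{1+8\beta_k}9\|v_k\|^2\ge\frac19\|v_{k+1}\|^2 .$$

After $j$ regular steps, $\|v_k\|\ge j\alpha G/2$. Only the last step of a cycle can be a safeguard step, and the first step is regular. Hence $j\ge m/2$, and (3.8) follows. ∎

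**Theorem 3.1** *Under Assumption 3.1, the iterates of both algorithms satisfy*

$$\|F_k\|\le\frac{12R}{\alpha}\min\Big\{\frac1{\sqrt k},\ \frac{20}{\sqrt\delta\,k}\Big\}\qquad(k\ge1), \tag{3.10}$$

*and, for every solution $x^*$,*

$$\|x_l-x^*\|\le(1+\delta/4)\|x_k-x^*\|\qquad(k\le l). \tag{3.11}$$

*They stop at a solution or converge to one.*

**Proof** *The rate.* Split the first $k$ steps into cycles of lengths $m_1,\dots,m_I\ge1$, with initial residuals $G_1,\dots,G_I$. Lemma 3.2 gives $\sum m_i^2G_i^2\le144R^2/\alpha^2$. Since $G_{i+1}^2\le(1-\tau^2)G_i^2$, we also have $\sum G_i^{-2}\le(\tau G_I)^{-2}$. Using the Cauchy–Schwarz inequality for the first bound and $m_i\le m_i^2$ for the second, we obtain

$$k\le\frac{12R}{\alpha\tau G_I},\qquad k\le\frac{144R^2}{\alpha^2G_I^2}. \tag{3.12}$$

Lemma 3.1 gives $\|F_k\|\le G_I$, and (3.10) follows.

*The growth factor.* By Lemma 3.2, it suffices to treat an inner index $k$ and an index $l>k$ no later than the end of its cycle. We may also assume that the steps between them are regular. Suppose first that

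$$\|F_l-g_{l-1}\|\le\tau G. \tag{3.13}$$

This always holds in Algorithm 2.1, where the left side is at most $e_{l-1}/2$. By (3.2), it also holds in Algorithm 2.2 when $l$ is inner.

By (3.6), $v_l$ is a nonnegative combination of $Y_{l-1}$ and $g_{l-1}$. Both lie within $4\tau G$ of $F_l$, and $\|F_l\|\ge0.79\,G$. Therefore

$$\angle(F_l,v_l)\le5.2\,\tau. \tag{3.14}$$

Now consider the polygon $v_k,v_{k+1},\dots,v_l$. By (3.6), each edge starts at an acute angle to the radius vector, with tangent at most $6.4\tau$. This angle does not increase along the edge. We can therefore parametrize the polygon by its norm $s$, writing it as $s\,\omega(s)$ with $\|\omega(s)\|=1$ and $\|\omega'(s)\|\le6.4\tau/s$. With $s_j=\|v_j\|$,

$$v_l-v_k=(s_l-s_k)\,\omega(s_l)+s_k\big(\omega(s_l)-\omega(s_k)\big),$$

and the last term has norm at most $6.4\tau(s_l-s_k)$. Thus $\angle(v_l-v_k,v_l)\le6.6\tau$.

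Combining this with (3.14), the vector $x_k-x_l=v_l-v_k$ makes an angle at most $12\tau$ with $F_l$. On the other hand, $F_l^T(x^*-x_l)\le0$. Hence

$$(x_k-x_l)^T(x^*-x_l)\le\sin(12\tau)\,\|x_k-x_l\|\,\|x^*-x_l\| .$$

Expanding $\|x_k-x^*\|^2$ and minimizing over $\|x_k-x_l\|$ gives $\|x_k-x^*\|\ge\cos(12\tau)\|x_l-x^*\|$. Finally, $1/\cos(12\tau)\le1+0.22\,\delta$.

It remains to treat the last step of a cycle of Algorithm 2.2, taken from an inner index $j$. Write $d_j=-F_j+(Y_j-F_j)$. Cocoercivity and (3.3) give

$$\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-8\alpha^2\|F_j\|^2+2\alpha\tau G\|x_j-x^*\|+\alpha^2G^2\le(1+\tau^2)\|x_j-x^*\|^2 .$$

Since $(1+0.22\delta)(1+\tau^2)\le1+\delta/4$, this proves (3.11).

*Convergence.* An infinite sequence of iterates is bounded, and its cluster points are solutions by (3.10). Applying (3.11) to one of them shows that the whole sequence converges. ∎

With a shorter step, the trial points obey the growth condition too.

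**Theorem 3.2** *Under Assumption 3.1, if Algorithm 2.1 is run with $\alpha=\tau/L$, then the entire sequence $x_0,z_0,x_1,z_1,\dots$ satisfies (1.3).*

**Proof** We have $\alpha\|F_k\|\le\tau\|x_k-x^*\|$ and $G\le2\|F_k\|$. By monotonicity, (3.3) and (3.4),

$$\|z_k-x^*\|^2\le\|x_k-x^*\|^2+2\alpha\tau G\|x_k-x^*\|+4\alpha^2\|F_k\|^2\le(1+8\tau^2)\|x_k-x^*\|^2 .$$

For either kind of step, (3.4) also gives

$$\|x_{k+1}-z_k\|\le2\alpha e_k\le4\alpha\tau\|F_k\|\le8\alpha\tau\|g_k\|\le8\tau^2\|z_k-x^*\| .$$

By (3.11), the growth factor between any two points of the sequence is at most $(1+8\tau^2)(1+\delta/4)(1+4\tau^2)\le1+\delta$. ∎

**Remark 3.1** Suppose that $\|F(x)\|\ge m\operatorname{dist}(x,F^{-1}(0))$ for all $x$, as holds under the uniform monotonicity assumed in [20]. Applying (3.12) from any anchor shows that $G$ is halved within $\lceil24/(m\alpha\tau)\rceil$ iterations. Both methods then converge linearly without knowing $m$.

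## 4 Optimality result

**Theorem 4.1** *Let $0<\delta\le1$, $0\le\rho\le1$ and $K=LR/\varepsilon$. The following hold with absolute implied constants.*

*(i) If $K\ge(\rho+\sqrt\delta)/\delta$, then*

$$N_{\mathcal M}(\delta,\rho)=\Theta\Big(\frac{K}{\sqrt\delta\,(\rho+\sqrt\delta)}\Big).$$

*(ii) If $K\ge\delta^{-3/2}$, then $N_{\mathcal C}(\delta,\rho)=\Theta(K/\sqrt\delta)$.*

The upper bounds follow from (3.10). In (i) with $\rho\ge\sqrt\delta$, use Algorithm 2.1 with $\alpha=\rho/(4L)$, so that (3.4) gives (2.2). In (i) with $\rho<\sqrt\delta$, use Theorem 3.2 and count every evaluation point as an iterate. In (ii), use Algorithm 2.2.

The lower bounds rest on a bounded spiral of length about $\delta^{-1/2}$ that lies in a shallow valley. The values seen so far never exclude a solution next to any later point of the spiral. Condition (1.3) then forces the method to stay in the valley and to travel its whole length in short steps.

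We first dispose of values of $\delta$ bounded away from zero.

**Lemma 4.1** *Both complexities are at least an absolute constant times $K$.*

**Proof** Let $x_0=0$ and $h=2\varepsilon/L$. For $0\le q\le R$, let $F^q$ have first component $\max\{L(x^{(1)}-q),-2\varepsilon\}$ and all other components zero. Then $F^q\in\mathcal C$. Run the method on $F^R$, and let $m_k$ be the largest first coordinate evaluated up to iteration $k$. We may assume that $K$ is large, and then $m_0\le h$.

Suppose that $m_k+7h\le R$. The values seen agree with $F^q$ for $q=m_k+h$. Some iterate $x_j$ with $j\le k$ lies within $2h$ of a zero of $F^q$. By (1.3), $x_{k+1}^{(1)}\le q+4h$, and so $m_{k+1}\le m_k+6h$. Since $R/h=K/2$, all residuals equal $2\varepsilon$ for $\Omega(K)$ iterations. ∎

### 4.1 The test maps

From now on, $c$, $C$ and $O(\cdot)$ denote positive absolute constants and bounds. We choose a constant $A$ large in comparison with all of them. By Lemma 4.1, we may then assume that $\delta$ is small in terms of $A$. In case (ii) it suffices to treat $\rho=1$, and the hypothesis of (i) then also holds.

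Normalize $R=4$, $\varepsilon=\frac12$ and $L=K/8$, so that $L\ge1/(8\sqrt\delta)$. Put

$$r=\frac{2(\rho+\sqrt\delta)}L,\qquad\ell=\frac r{\sqrt\delta},\qquad\kappa=\frac{A^2\delta}r,\qquad\mu=A^3\sqrt\delta,\qquad M=\frac1{A\mu},\qquad\Lambda=\frac L{10}.$$

Then

$$r\le16\delta,\qquad\ell\le16\sqrt\delta,\qquad\kappa\ell=\mu/A,\qquad\kappa\le A^2\sqrt\delta\,L,\qquad M\le8L/A^4. \tag{4.1}$$

**The spiral.** Let $D=\lceil(M+5)^2\rceil$. Put $w_j=j^{-3/2}/6$ for $1\le j<D$, and $w_D=1-\sum_{j<D}w_j\ge\frac12$. In the Euclidean space $E=\bigoplus_{j=1}^D(\mathbf R^2)^{\otimes j}$ define

$$\phi(t)=\bigoplus_{j=1}^D\sqrt{w_j}\,\big(\cos(t/\sqrt D),\ \sin(t/\sqrt D)\big)^{\otimes j},\qquad p(t)=e^{-\mu t}\phi(t),$$

for $-2\le t\le M+3$. Rotating each tensor factor shows that $\dot\phi=-B\phi$, where $B$ is skew-symmetric and $\|B\|\le\sqrt D\le2M$. Thus $\dot p=-(B+\mu I)p$. Moreover,

$$\phi(t)^T\phi(t+h)=\Gamma(h):=\sum_jw_j\cos^j(h/\sqrt D).$$

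The function $\Gamma$ is a mixture of characteristic functions of sums of at most $D$ independent signs divided by $\sqrt D$. Hence $\|\phi^{(i)}\|^2=|\Gamma^{(2i)}(0)|\le C$ for $i\le3$, and $\frac12\le\|\dot\phi\|^2\le1$. Also $e^{-\mu t}=1+O(1/A)$ on the whole interval.

For $0<h\le M+5$ we have

$$1-\Gamma(h)\ge c\min\{1,h^2\},\qquad-\Gamma'(h)\ge c\min\{1,h\}/M. \tag{4.2}$$

The first bound comes from the term $j=D$, since $\cos^D(h/\sqrt D)\le e^{-h^2/2}$. For the second, put $\omega=h/\sqrt D\le1$ and keep only the terms with $j\le j_0=\min\{D,\lfloor\omega^{-2}\rfloor\}$. These have $\cos^j\omega\ge\frac12$, so

$$-\Gamma'(h)\ge\frac{c\,\omega}{\sqrt D}\sum_{j\le j_0}j^{-1/2}\ge\frac{c\,\omega\sqrt{j_0}}{\sqrt D},$$

which gives the claim.

**The valley.** By (4.2), $\|p(t)-p(t')\|^2\ge c\min\{1,|t-t'|^2\}$. If $u\perp\dot p(t)$, then $|u^T(p(t)-p(t'))|\le C\|u\|\min\{1,|t-t'|^2\}$. Consequently there is an absolute constant $d_0\in(0,\frac12)$ such that each point of

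$$U=\{z=p(t)+u:\ -2<t<M+3,\ u\perp\dot p(t),\ \|u\|<d_0\}$$

has $p(t)$ as its unique nearest point on the curve. Write $t=t_z$ and $u=u_z$. By the implicit function theorem, $U$ is open and

$$\nabla t_z=\frac{\dot p}{\|\dot p\|^2-u^T\ddot p}.$$

In particular, the first two derivatives of $t_z$ are $O(1)$.

The Hessian of $\frac12\|u_z\|^2$ is $I-\dot p\,\nabla t_z^T=\Pi+O(\|u\|)$, where $\Pi$ is the orthogonal projector onto $\dot p^\perp$. For $u\ne0$ and $\nu=u/\|u\|$, it follows that

$$\nabla\|u_z\|=\nu,\qquad\nabla^2\|u_z\|=(\Pi-\nu\nu^T)/\|u\|+O(1). \tag{4.3}$$

Define $H$ by $H(0)=0$ and $H'(s)=\kappa\min\{s,\ell\}$. Choose a smooth cutoff $\chi$ with values in $[0,1]$ and compact support in $U$, whose first two derivatives are $O(1)$, and which equals $1$ where $-1\le t_z\le M+2$ and $\|u_z\|\le d_0/2$. Set

$$V(z)=\chi(z)H(\|u_z\|),$$

extended by zero outside $U$. Both $H$ and $H'$ are $O(\kappa\ell)$ on $[0,d_0]$. So (4.3) shows that $V$ has a Lipschitz gradient, with

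$$\|\nabla V\|\le C\kappa\ell,\qquad-C\kappa\ell\,I\preceq\nabla^2V\preceq C\kappa I\quad\text{almost everywhere}. \tag{4.4}$$

Since $\kappa\ell=\mu/A$, the function $\frac\mu4\|z\|^2+\theta V(z)$ is convex for every $\theta\in[0,1]$.

**The maps.** The method will be run on

$$F(z)=Bz+\mu z+\nabla V(z),$$

starting from $p(0)$. For $0\le t\le M$ we also define a comparison map on $E\times\mathbf R$. Put

$$s_t(z)=\dot p(t)^T(z-p(t))-V(z),\qquad\lambda=\min\big\{1,\max\{0,\Lambda(s_t(z)+y)\}\big\},$$

$$\Phi_t(z,y)=\big(F(z)+\lambda\nabla s_t(z),\ \Lambda y-\lambda\big). \tag{4.5}$$

For case (ii), let $\Phi_t^{c}(z)$ be the first component of $\Phi_t(z,1/\Lambda)$.

**Lemma 4.2** *The maps $F$ and $\Phi_t$ belong to $\mathcal M$, with $F(0)=0$ and $\Phi_t(p(t),1/\Lambda)=0$. If $s_t(z)\le0$, then $\Phi_t(z,0)=(F(z),0)$.*

*In case (ii), $F$ and $\Phi_t^c$ belong to $\mathcal C$, and $\Phi_t^c(p(t))=0$. If $s_t(z)\le-1/\Lambda$, then $\Phi_t^c(z)=F(z)$.*

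**Proof** Both $V$ and $\nabla V$ vanish at the origin and on the curve, and $F(p(t))=-\dot p(t)$. The stated values follow by substitution. All these zeros lie within distance $4$ of the starting point.

We have $\Phi_t=(Bz+\nabla_z\mathcal L,\,-\partial_y\mathcal L)$, where

$$\mathcal L(z,y)=\max_{0\le\lambda\le1}\Big\{\frac\mu2\|z\|^2+(1-\lambda)V(z)+\lambda\big(\dot p(t)^T(z-p(t))+y\big)-\frac{\lambda^2}{2\Lambda}\Big\}-\frac\Lambda2y^2 .$$

The function $\mathcal L-\frac\mu4\|z\|^2$ is convex in $z$, being a maximum of convex functions. The function $\mathcal L$ is concave in $y$, because $\partial_y\mathcal L=\lambda-\Lambda y$ is nonincreasing. Since $B$ is skew-symmetric, $\Phi_t$ is monotone.

As $\|\nabla s_t\|\le2$, the Lipschitz constant of $\Phi_t$ is at most $2M+\mu+C\kappa+6\Lambda$. By (4.1), this is at most $L$. The same arguments apply to $F$, with $\lambda=0$.

In case (ii), $\Phi_t^c$ is the sum of $B+\frac\mu2I$ and the gradient of a convex function. This gradient has Lipschitz constant at most $\mu+C\kappa+4\Lambda\le L/2$. By the Baillon–Haddad theorem [1], an $L'$-Lipschitz gradient of a convex function is $1/L'$-cocoercive, so this summand is $2/L$-cocoercive. The linear summand is cocoercive with constant at least $\mu/(2D+2)\ge cA^{11}\delta^{3/2}\ge2/L$. The sum of two $2/L$-cocoercive maps is $1/L$-cocoercive. The same proof applies to $F$. ∎

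Let $b=0$ in case (i) and $b=1/\Lambda$ in case (ii), so that $b\le5r$. Define the tube

$$\mathcal T=\{z\in U:\ -1\le t_z\le M+2,\ \|u_z\|\le\ell\}.$$

For $z\in\mathcal T$ put

$$T(z)=t_z-\tfrac14\kappa\|u_z\|^2+4b. \tag{4.6}$$

For any $z\in E$, write $f_z(t)=\frac12\|z-p(t)\|^2$. The next lemma shows that an evaluation at $z$ cannot distinguish $F$ from any comparison map with $t\ge T(z)$.

**Lemma 4.3** *Let $z\in\mathcal T$. Then $\frac12<\|F(z)\|\le2$, and $s_t(z)\le-b$ for every $t\in[0,M]$ with $t\ge T(z)$. Moreover, for an absolute constant $c_0\in(0,1)$,*

$$f_z'(t_z)=0,\qquad\tfrac14\le f_z''(t)\le2\quad\text{when }|t-t_z|\le c_0. \tag{4.7}$$

**Proof** By (4.1), $\|F(z)+\dot p(t_z)\|\le(2M+\mu)\ell+C\kappa\ell=O(1/A)$. This gives the bounds on $\|F(z)\|$. The formula $f_z''=\|\dot p\|^2-(z-p)^T\ddot p$ gives (4.7).

We have $s_t(z)=-f_z'(t)-V(z)$, and $V(z)=\frac12\kappa\|u_z\|^2\le8A^2\delta$ is small. If $T(z)\le t\le t_z+c_0$, then (4.7) gives

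$$f_z'(t)\ge f_z'\big(t_z-\tfrac12V(z)\big)+b\ge-V(z)+b .$$

If $h=t-t_z\ge c_0$, then (4.2) gives

$$f_z'(t)=-e^{-\mu(t+t_z)}\Gamma'(h)+O(\mu+\ell)\ge cA\mu-C\mu\ge b .$$

In both cases $s_t(z)\le-b$. ∎

### 4.2 Proof of the lower bounds

Run any $(\delta,\rho)$-method for $N$ evaluations on the map $(z,y)\mapsto(F(z),0)$ of $E\times\mathbf R^{N+1}$. After a translation, its starting point is $(p(0),0)$. When we apply $f_z$, $T$ or membership of $\mathcal T$ to an evaluation point, we mean its $E$-component. Write $f_k=f_{x_k}$.

*Step 1: a consequence of (1.3).* Let $t\in[0,M]$. Suppose that $x_l$ is among the $N$ points, and that every point evaluated before iteration $l$ lies in $\mathcal T$ and has $T(z)\le t$. We claim that

$$f_l(t)\le(1+3\delta)f_k(t)+Cr^2\qquad(k\le l). \tag{4.8}$$

In case (i), choose a unit vector in $\mathbf R^{N+1}$ orthogonal to all $N$ evaluation points. Use it as the $y$-axis of $\Phi_t$, and let the map be zero in the remaining coordinates and independent of them. By Lemmas 4.2 and 4.3, the method produces the same $x_0,\dots,x_l$ on this map. Apply (1.3) to the zero whose first coordinates are $(p(t),1/\Lambda)$ and whose remaining coordinates are those of $x_k$. This gives

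$$2f_l(t)+\Lambda^{-2}\le(1+\delta)^2\big(2f_k(t)+\Lambda^{-2}\big).$$

Since $\delta\Lambda^{-2}\le25r^2$, (4.8) follows. In case (ii), use $\Phi_t^c$ in the same way. The terms $\Lambda^{-2}$ are then absent.

*Step 2: following the run.* We scan the iterations against the levels $t_j=jr$, for $0\le j\le J=\lfloor M/r\rfloor$, starting with iteration $0$ at level $0$. Let $T_k$ be the largest value of $T$ at the points of iteration $k$ that are among the first $N$. When iteration $k$ is examined at level $j$, there are two possibilities.

- If $T_k\le t_j$, pass to iteration $k+1$ at the same level.
- If $T_k>t_j$, set $k_j=k$ and $\psi_j=f_k(t_j)$, and examine the same iteration at level $j+1$.

The scan ends when the $N$ evaluations are exhausted or $k_J$ has been defined. We prove by induction that every pair $(k,j)$ examined satisfies

$$f_k(t_j)\le C_*\ell^2/A^2, \tag{4.9}$$

where $C_*$ is an absolute constant.

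For large $A$, (4.9) places $x_k$ within $\ell/2$ of $p(t_j)$. Then $x_k\in\mathcal T$, and its residual is at most $2$. By (2.2), its trial points lie within $r\le\ell/2$ of it. So they too lie in $\mathcal T$, and $T_k$ is defined.

At level $0$, (4.9) follows from (4.8), since $f_0(0)=0$ and $r\le\ell/A$.

Now let $k=k_j$ and $t=t_j$, and let $z$ be a point of iteration $k$ with $T(z)=T_k>t$. Put $h=|t_z-t|$, so that $h\le C\ell$. By (4.6), $t-t_z\le4b\le20r$ and

$$h\ge(T_k-t)+\tfrac14\kappa\|u_z\|^2-20r .$$

Since $\kappa\ell\le1$, we also have

$$\kappa\psi_j\le C\kappa\big(\|u_z\|^2+h^2+r^2\big)\le C(h+r).$$

By (4.7) and $\|z-x_k\|\le r$, these inequalities give

$$f_k'(t)\le-\tfrac14h+Cr\le-c\,(T_k-t)-c\,\kappa\psi_j+Cr .$$

We now move from $t_j$ to $t_{j+1}$ by Taylor's formula, using $f_k''\le C$, and then apply (4.8). Since $\kappa r=A^2\delta$, the factor $1+3\delta$ is absorbed when $A$ is large. Thus every iteration $l$ examined at level $j+1$ satisfies

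$$f_l(t_{j+1})\le(1-c_1A^2\delta)\,\psi_j-c_1r\,(T_{k_j}-t_j)+C_1r^2, \tag{4.10}$$

with absolute constants $c_1,C_1>0$. Since $r^2=\delta\ell^2$, this preserves (4.9) as soon as $C_*\ge C_1/c_1$. The induction is complete.

*Step 3: counting.* If the scan exhausts the $N$ evaluations, all the points lie in $\mathcal T$. By Lemma 4.3 they all have residual greater than $\varepsilon$, and the method has failed.

Otherwise $k_0,\dots,k_J$ are all defined. Taking $l=k_{j+1}$ in (4.10) and summing, with $\psi_0\le Cr^2$, gives

$$\sum_{j<J}(T_{k_j}-t_j)\le C_2Jr .$$

At least $J/2$ indices $j$ therefore satisfy $0<T_{k_j}-t_j\le2C_2r$. The levels are $r$ apart, so a single iteration accounts for at most $2C_2+1$ of these indices. Hence

$$N\ge cJ\ge\frac{c'}{A^4}\cdot\frac{K}{\sqrt\delta\,(\rho+\sqrt\delta)} .$$

Since $A$ is an absolute constant, this proves the lower bound in (i). With $\rho=1$, it proves the lower bound in (ii). The proof of Theorem 4.1 is complete. ∎

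## 5 Conclusion

For Lipschitz monotone equations, an arbitrarily small relaxation of Fejér monotonicity is enough for a low-memory derivative-free method to attain the optimal residual rate $O(1/k)$. In the ranges of Theorem 4.1, a growth factor $1+\delta$ multiplies the unrestricted deterministic complexity by $\Theta(1/\delta)$ when every evaluation point is controlled. The multiplier is $\Theta(1/\sqrt\delta)$ when nearby trial points are exempt or the map is cocoercive. No choice of secant condition, search direction or amount of memory improves these orders within Definition 2.1.

Theorem 4.1 does not cover smaller values of $K$, trial points with $\rho>1$, or a fixed dimension. We have not optimized the constants or tested the algorithms numerically. The corresponding question for constrained problems is a natural next step.
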